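# Sharp Regime Boundaries for Adam and Two Ways of Decaying Its Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study full-batch Adam on smooth strongly convex functions, with momentum factors $\alpha=1-a\eta$ and $\beta=1-b\eta$. For $a<4b/5$, the loss decays at the exact rate $b-a/4$, whatever the Hessian and the dimension. It falls to order $\eta^{4b/a-1}$ and then spikes to order at least $\eta^4$. The constant $4/5$ is sharp. For the one-dimensional Adam flow we also find the rate beyond this boundary, $(8b-a)/9$, and show that convergence fails for $a>8b$. We then compare decaying the learning rate with $(\alpha,\beta)$ fixed and with $(a,b)$ fixed. On slow schedules, the first strategy cannot beat a loss of order $\eta_k^2$, while the second achieves $O(\eta_k^3)$. On the schedule $\eta_k\sim p/k$ with $ap<4$, the second has no spikes and can converge at an arbitrarily high polynomial order. The constant $4$ is sharp too.

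## 1 Introduction

The loss curve of Adam (Kingma and Ba, 2015) depends strongly on its second-order and first-order momentum factors, $\alpha$ and $\beta$. Ma, Wu and E (2020) wrote them as $\alpha=1-a\eta$ and $\beta=1-b\eta$, where $\eta$ is the learning rate. Their experiments showed spikes for $a\ll b$, small oscillations for $a\approx b$, and divergence for $a\gg b$. They did not derive the boundaries between these regimes. They also asked whether one should hold $(\alpha,\beta)$ or $(a,b)$ fixed when the learning rate is reduced.

The closest convergence theory is that of Barakat and Bianchi (2021). They give a Lyapunov function for $a\le 4b$, which we use, and prove convergence for decreasing steps with $(a,b)$ asymptotically fixed. They keep Adam's denominator bounded away from zero. The phenomena studied here come from the collapse of that denominator.

Cohen et al. (2022) identified Adam's stability threshold, and Fong and Yang (2026) analyze the motion on both sides of it in quadratic models. Bai et al. (2025) attribute spikes to the second moment decoupling from the squared gradient. Phase diagrams have been studied for degenerate polynomials (Bai et al., 2026) and through experiments and one-dimensional models (Tang et al., 2026). Fernández-Hernández et al. (2026) study why $\alpha=\beta$ is special. To our knowledge, neither the sharp condition for decoupling at a nondegenerate minimum nor a comparison of the two decay strategies was known.

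**Contributions**

1. We prove in every dimension that the first descent of the loss undershoots the level $\eta^4$ when $a<4b/5$, and does not when $4b/5<a<2b$. In the first case we determine the rate of descent, its depth, and the time of the ensuing spike (Theorem 1).
2. For the one-dimensional flow we obtain three regimes, separated by $a/b=4/5$ and $a/b=8$, with exact rates (Theorem 2).
3. We answer the question on learning rate decay for smooth strongly convex objectives, and find a sharp threshold for schedules of order $1/k$ (Theorem 3).

Squares, roots and quotients of vectors are taken coordinate by coordinate, and $|\cdot|$ is the Euclidean norm. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 The algorithm

Throughout, $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, with $L$-Lipschitz gradient and Lipschitz Hessian. We normalize it so that $\min f=f(0)=0$. With $g_k=\nabla f(x_k)$, Adam is

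$$
\begin{aligned}
v_{k+1}&=\alpha_kv_k+(1-\alpha_k)g_k^2,\\
m_{k+1}&=\beta_km_k+(1-\beta_k)g_k,\\
x_{k+1}&=x_k-\eta_k\,m_{k+1}/\sqrt{v_{k+1}}.
\end{aligned}\tag{1}
$$

We set the stabilizer $\epsilon$ to zero, omit bias correction, and take $v_0>0$. Learning rates are nonincreasing. We say that *$(a,b)$ is fixed* if $\alpha_k=1-a\eta_k$ and $\beta_k=1-b\eta_k$ with constants $a,b>0$. Define

$$
t_k=\sum_{j<k}\eta_j,\qquad \gamma=b-\frac a4,\qquad F_k=\max\{f(x_j):\ t_k-1\le t_j\le t_k\}.
$$

The loss oscillates rapidly, so we state two-sided estimates for its envelope $F_k$.

Fix any compact set $\mathcal K$ of initial states $(x_0,m_0,v_0)$ on which $v_0>0$ and $(x_0,m_0)\ne0$. Positive constants $c,C$ may depend on $f,a,b,\mathcal K$ and on the fixed parameters in a statement, but not on $k$ or the size of the learning rate. We write $X\asymp Y$ for $cY\le X\le CY$. Measure always means Lebesgue measure on initial states.

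### 2.2 The continuous-time limit

With $(a,b)$ fixed, (1) discretizes the Adam flow

$$
\dot v=a(\nabla f(x)^2-v),\qquad \dot m=b(\nabla f(x)-m),\qquad \dot x=-m/\sqrt v.\tag{2}
$$

This is a heavy ball whose mass is proportional to $\sqrt v$. Its energy is

$$
E=f(x)+K,\qquad K=\sum_i\frac{m_i^2}{2b\sqrt{v_i}}.
$$

With $v$ frozen, (1) becomes unstable when the preconditioned Hessian has an eigenvalue above $2(1+\beta)/(\eta(1-\beta))\approx 4/(b\eta^2)$. The edge of stability therefore lies at $\sqrt v$ of order $\eta^2$, and holding $v$ there takes a loss of order $\eta^4$.

## 3 Constant learning rate: the regimes of $a$ and $b$

Given $N>0$, let $\tau$ be the last index such that $\min_i\sqrt{v_{k,i}}\ge N\eta_k^2$ for all $k\le\tau$. It marks the first approach to the edge of stability.

**Theorem 1.** *Let $(a,b)$ be fixed with $a<2b$, and let $\eta_k\equiv\eta$. Fix a sufficiently large $N$. For all sufficiently small $\eta$ and all initial states in $\mathcal K$, the following hold.*

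*(i) For all $k$, $f(x_k)\le C(e^{-ct_k}+\eta^3)$. There is no spike before $\tau$: if $t_k\ge1$ and $k\le l\le\tau$, then $f(x_l)\le CF_k$.*

*(ii) (Spike regime.) If $a<4b/5$, then $F_k\asymp e^{-\gamma t_k}$ for $1\le t_k\le t_\tau$, and*

$$
t_\tau=\frac4a\log\frac1\eta+O(1),\qquad F_\tau\asymp\eta^{4b/a-1}.
$$

*Outside a set of initial states of measure at most $e^{-c/\eta}$, some iterate with $t_\tau\le t_k\le t_\tau+C$ has $f(x_k)\ge c\eta^4$. The loss envelope thus rises by a factor of at least $c\,\eta^{-(4b/a-5)}$ in bounded time.*

*(iii) (Oscillation regime.) If $a>4b/5$, then $F_k\ge c\eta^4$ for $1\le t_k\le t_\tau$. If also $d=1$, then outside a set of measure at most $e^{-c/\eta}$, every time interval of length $C$ in $[0,c/\eta]$ contains an iterate with $f(x_k)\ge c\eta^4$.*

The constant $4/5$ has a simple origin. If $v$ stops responding to the gradient, it decays like $e^{-at}$. Friction removes energy at rate $b$, and the shrinking mass returns it at rate $a/4$. The loss then decays like $e^{-\gamma t}$. It becomes negligible compared with $v$ when $\gamma>a$, that is, when $a<4b/5$.

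The choice $\alpha=\beta$ lies just inside the oscillation regime. The default factors have $a/b=0.01$ and lie far inside the spike regime.

**Remark.** The statements without an exceptional set also cover $m_0=v_0=0$, provided no entry of $\nabla f(x_0)$ vanishes. Indeed, the speed is bounded (Appendix A), so after a short fixed time the state lies in a compact set $\mathcal K$ independent of $\eta$.

For $a>4b/5$, the gradient modulates the mass in step with the oscillation, and this changes the rate. In one dimension we can compute the effect.

**Theorem 2.** *Let $d=1$, and consider solutions of (2) with $v(0)>0$ and $(x(0),m(0))\neq0$.*

*(i) If $a<4b$, every solution has $x(t)\to0$. If $a<8b$, a nonempty open set of solutions does. If $a>8b$, none does.*

*(ii) Let $a<8b$ and $a\ne4b/5$. Every solution with $x(t)\to0$ satisfies*

$$
f(x(t))=(E_\infty+o(1))\,e^{-\rho t}\cos^2\phi(t),\qquad \rho=\max\Big\{b-\frac a4,\ \frac{8b-a}9\Big\},
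$$

*where $E_\infty>0$ and $\dot\phi\to\infty$. Moreover, $f''(0)E/v\to\max\{0,(10a-8b)/(9a)\}$.*

These solutions occur inside every quadratic $f=\frac12x^TAx$ with $A\succ0$. Let $e\in\{\pm1\}^d$ maximize $e^TAe$. Flipping one sign shows that $e_i(Ae)_i\ge A_{ii}>0$. The states $x=\xi e$, $m=\pi Ae$, $v=\nu(Ae)^2$ therefore form an invariant set, on which $(\xi,\pi,\nu)$ follows (2) for the objective $\xi^2/2$. In particular, for $a>8b$ the flow has nonconvergent trajectories on every such quadratic.

## 4 Learning rate decay: fixed $(\alpha,\beta)$ or fixed $(a,b)$

We measure the speed of a schedule by a constant $\Theta$ such that

$$
1/\eta_{k+1}-1/\eta_k\le\Theta\quad\text{for all }k.\tag{3}
$$

For example, $\eta_k=(k+k_0)^{-1/2}$ has small $\Theta$ when $k_0$ is large, and $\eta_k=p/(k+k_0)$ has $\Theta=1/p$.

**Theorem 3.** *Let $\eta_k\downarrow0$. In this statement, constants may depend on the schedule.*

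*(i) (Fixed $\alpha,\beta$.) Let $\alpha,\beta\in(0,1)$ and $\eta_{k+1}/\eta_k\to1$. For almost every initial state, $\limsup f(x_k)/\eta_k^2>0$.*

*(ii) (Fixed $a,b$; slow decay.) Let $a<2b$, and let $\eta_0$ and $\Theta$ be sufficiently small. Then $f(x_k)=O(\eta_k^3)$ for every initial state in $\mathcal K$, and $\limsup f(x_k)/\eta_k^4>0$ for almost every one.*

*(iii) (Fixed $a,b$; harmonic decay.) Let $a<2b$ and $\eta_k=p/(k+k_0)$, with $k_0$ sufficiently large.*

- *If $ap<4$, then for every initial state in $\mathcal K$ there is never a spike: $f(x_l)\le CF_k$ whenever $l\ge k$ and $t_k\ge1$. Furthermore,*
$$f(x_k)=O\big(k^{-p(b-a/4)}\big).$$
*If also $a<4b/5$, then $F_k\asymp k^{-p(b-a/4)}$ as $k\to\infty$.*
- *If $ap>4$, then $\limsup k^4f(x_k)>0$ for almost every initial state.*

On any sufficiently slow schedule, fixing $(a,b)$ thus gains at least one power of the learning rate. On the harmonic schedule the gain can be arbitrarily large. For example, put $n=k+k_0$ and take

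$$
\eta_k=1/n,\qquad \alpha_k=1-3/n,\qquad \beta_k=1-20/n.
$$

The loss envelope is then of exact order $k^{-19.25}$, whatever the Hessian. Replacing $3$ by $5$ reduces the order to at most $4$. Freezing $\alpha$ and $\beta$ reduces it to at most $2$.

Factors of the form $1-C/k$ appear in Reddi et al. (2018) for $\alpha$ and in Su et al. (2016) for the momentum. Theorem 3 describes how the two interact.

## 5 Discussion

Near a nondegenerate minimum, the ratio $a/b$ decides whether the second moment follows the loss. The product $ap$ decides whether harmonic decay is fast enough to keep a freely decaying second moment away from the edge of stability.

Several questions remain open.

- We place the long-time loss between orders $\eta^4$ and $\eta^3$, but do not determine its typical exponent.
- Theorem 1(ii) describes the first spike, not its recurrence. For $d>1$, Theorem 1(iii) stops at $\tau$.
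- The rate $(8b-a)/9$ and the boundary $8$ are proved for the flow in one dimension and on the invariant sets of Section 3. Beyond that boundary we prove nonconvergence, not blow-up.
- Exponentially decaying schedules, minibatch noise and nonconvex losses are not covered.

## References

- Z. Bai, Z. Zhou, J. Zhao, et al. Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805, 2025.
- Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.
- A. Barakat, P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*, 2021.
- J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.
- A. Fernández-Hernández et al. Why $\beta_1=\beta_2$ is dynamically special in Adam. arXiv:2601.21739, 2026.
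- Y. Fong, H. Yang. Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.
- R. Gould, H. Tanaka. Continuous-time analysis of adaptive optimization and normalization. arXiv:2411.05746, 2024.
- E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- D. Kingma, J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- C. Ma, L. Wu, W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. arXiv:2009.06125, 2020.
- N. Marumo, A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Math. Program.*, 2024.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*, 2016.
- G. Tang, H. Chen, Z. Liu. Beyond quadratic loss: the stability phase diagram of Adam. arXiv:2609.18314, 2026.

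## Appendix A. Energy balance and a global bound

In Appendices A and B, $(a,b)$ is fixed with $a<2b$, condition (3) holds, and $\eta_0$ is small. Constants may depend on an upper bound for $\Theta$. We write $\eta,\alpha,\beta$ for the values at the current step. Note that $0\le\eta_{k-1}-\eta_k\le C\eta^2$. Set

$$
w_k=\sqrt{v_k},\qquad u_k=-m_k/w_k,\qquad \Delta_k=x_k-x_{k-1}=\eta_{k-1}u_k,
$$

$$
\nu_k=\min_iv_{k,i},\qquad s_k=\eta_k\nu_k^{-1/4},\qquad \sigma_k=1-\sqrt\alpha\,w_k/w_{k+1}.
$$

Here $\eta_{-1}=\eta_0$, which also defines $x_{-1}$. The kinetic energy is the sum of $K_{k,i}=w_{k,i}u_{k,i}^2/(2b)$. The update of $v$ gives

$$
0\le\sigma_k\le a\eta g_k^2/v_k,\qquad g_k^2\le v_{k+1}/(a\eta).\tag{4}
$$

Let $q=\beta/\sqrt\alpha=1-(b-a/2)\eta+O(\eta^2)$. Cauchy–Schwarz gives $u_{k+1}^2\le q^2u_k^2+b^2\eta/a$. Hence $|u_k|\le C$ and $|\Delta_k|\le C\eta$, a standard bound (see Gould and Tanaka, 2024). Also $u_{k+1}=q(1-\sigma_k)u_k-b\eta g_k/w_{k+1}$, so

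$$
|\Delta_{k+1}|\le|\Delta_k|+C\min\{\eta^{3/2},\,s_k^2|g_k|\}.\tag{5}
$$

For $0<\kappa\le\gamma$, define

$$
P_k=x_{k-1}\cdot m_k/b,\qquad \Phi_k=E_k-\tfrac12g_k\cdot\Delta_k-\kappa P_k.
$$

The first correction is the usual modified energy of a symplectic scheme (Hairer et al., 2006). The second is a virial term, and (1) gives exactly

$$
P_{k+1}-P_k=\eta\,x_k\cdot(g_k-m_k)-2\eta_{k-1}K_k.\tag{6}
$$

**Lemma 4.** *We have*

$$
\Phi_{k+1}-\Phi_k=-\eta D_k-S_k+O\big(\eta^2K_k+\eta|g_k||\Delta_k|+\eta|\Delta_{k+1}|^2\big),
$$

*where*

$$
D_k=2(\gamma-\kappa)K_k+\kappa\,x_k\cdot(g_k-m_k),\qquad S_k=q\sum_i\sigma_{k,i}\big(\beta K_{k,i}-\tfrac12\eta g_{k,i}u_{k,i}\big).
$$

*Proof.* As in Marumo and Takeda (2024), we use the trapezoidal rule:

$$
f(x_{k+1})-f(x_k)=\tfrac12(g_k+g_{k+1})\cdot\Delta_{k+1}+O(|\Delta_{k+1}|^3).
$$

Up to the stated error, the increment of $E_k-\frac12g_k\cdot\Delta_k$ is therefore

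$$
K_{k+1}-K_k+\tfrac12\eta g_k\cdot(u_{k+1}+u_k).
$$

Consider one coordinate, with primes denoting step $k+1$. Since $b\eta g=m'-\beta m$, its contribution is

$$
-b\eta K-\Big(1-\frac{\beta w}{w'}\Big)\frac{mm'}{2bw}=-b\eta K-(1-q+q\sigma)\big(\beta K-\tfrac12\eta gu\big).
$$

Now use $b\eta+(1-q)\beta=2\gamma\eta+O(\eta^2)$ and (6). ∎

Completing the square, or discarding the kinetic term, gives

$$
\tfrac12\eta g_{k,i}u_{k,i}-\beta K_{k,i}\le C\min\{\eta^2g_{k,i}^2/w_{k,i},\ |g_{k,i}||\Delta_k|\}.\tag{7}
$$

Let $R=\max_{\mathcal K}E_0$. If $E_j\le9R$ for $j<k$, then $v_k\le C$, and so $|m_k|^2\le CK_k$. We also have $x\cdot g\ge f+\mu|x|^2/2$ and $x\cdot m\le\mu|x|^2/2+|m|^2/(2\mu)$. Thus there is a constant $\kappa_0>0$ such that, for $\kappa=\kappa_0$,

$$
D_k\ge\kappa_0E_k,\qquad|\Phi_k-E_k|\le\tfrac14E_k+C|\Delta_k|^2.\tag{8}
$$

Put $\lambda=\kappa_0/4$.

**Proposition 5.** *There is a constant $\Lambda$ such that the following holds for small $\eta_0$. If $B_k$ is nonincreasing and*

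$$
8R\le B_0\le9R,\qquad B_k\ge\Lambda\eta_k^3,\qquad B_{k+1}\ge(1-\lambda\eta_k)B_k,
$$

*then $E_k\le B_k$ for all $k$.*

*Proof.* We choose, in this order, $\delta$ small, $M\ge1/\delta$ large, $\Lambda\ge M^2$ large, and $\eta_0\le\delta$ small. The constants $C$ below do not depend on these choices. Assume inductively that $E_j\le B_j$ for $j\le k$.

*Step 1: $|\Delta_j|^2\le\delta^2B_j$ for $j\le k+1$.* For $j\le d+2$, this follows from $|\Delta_j|\le C\eta_0$. For larger $j$, put $j_0=j-d-2$ and

$$
I_n=\Big\{i:\ w_{n,i}\le M\eta_j^2\prod_{j_0\le l<n}\sqrt{\alpha_l}\Big\},\qquad j_0\le n\le j-1.
$$

These $d+2$ subsets of $\{1,\dots,d\}$ decrease with $n$, so $I_n=I_{n+1}$ for some $n$.

For $i\in I_n$, (4) bounds both $|g_{n-1,i}|$ and $|g_{n,i}|$ by $CM\eta_j^{3/2}$. For $i\notin I_n$, we have $\Delta_{n,i}^2\le CK_n/M\le CB_j/M$. Splitting the inner product over these two groups gives

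$$
\mu|\Delta_n|^2\le(g_n-g_{n-1})\cdot\Delta_n\le CM\eta_j^{3/2}|\Delta_n|+CL|\Delta_n|\sqrt{B_j/M}.
$$

By (5), $|\Delta_j|\le C(M\eta_j^{3/2}+\sqrt{B_j/M})$. This is at most $\delta\sqrt{B_j}$ for suitable $M$ and $\Lambda$.

*Step 2: a telescoping bound for $-S_j$, $j\le k$.* Put $W=M\eta_j^2$ and $\psi_j(w)=w/(w+W)$. In one coordinate, let $\tilde w=\sqrt\alpha\,w_j\le w'=w_{j+1}$. Then

$$
\psi_j(w')-\psi_j(\tilde w)\ge\frac\sigma4\min\{1,w'/W\}\min\{1,W/\tilde w\}.
$$

The right side of (7) has the following bounds.

- If $\tilde w\ge W$, it is at most $C(B_j/M)\,W/\tilde w$.
- If $\tilde w<W\le w'$, it is at most $C\delta B_j$, by Step 1.
- If $w'<W$, it is at most $C\delta\sqrt{B_j}\,w'/\sqrt{\eta_j}\le C\delta B_j\,w'/W$, by (4) and Step 1.

Let $G_j=\sum_i\psi_j(w_{j,i})\in[0,d]$. Since $\psi_j\le\psi_{j+1}$ and $\psi_j(\sqrt\alpha\,w)\ge\psi_j(w)-a\eta_j$, we obtain

$$
-S_j\le C\delta B_j\,(G_{j+1}-G_j+da\eta_j).
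$$

The bracket is nonnegative.

*Step 3: closing the induction.* Take $\kappa=\kappa_0$ and $Y_j=\max\{\Phi_j,0\}/B_j$. Lemma 4, (8) and Steps 1 and 2 give

$$
\Phi_{j+1}\le(1-2\lambda\eta_j)\Phi_j+C\delta B_j(G_{j+1}-G_j+C\eta_j),
$$

and hence

$$
Y_{j+1}\le(1-\lambda\eta_j)Y_j+C_1\delta(G_{j+1}-G_j)+C\delta\eta_j.
$$

Thus $Z_j=Y_j-C_1\delta G_j$ satisfies $Z_{j+1}\le(1-\lambda\eta_j)Z_j+C\delta\eta_j$. Since $Y_0\le5/32+C\delta^2$, we get $Y_{k+1}\le1/2$ for small $\delta$. By (8) and Step 1, $E_{k+1}\le B_{k+1}$. ∎

Taking $B_k\equiv9R$ shows that the state stays in a fixed bounded set and that (8) always holds.

## Appendix B. Estimates before the edge of stability

Set $\Psi_k=\sum_i\eta_k^2/w_{k,i}\le ds_k^2$ and $\varepsilon_k=\|v_k\|_\infty^{1/4}+\sqrt{E_k}+\eta_k+s_k$.

**Lemma 6.** *Let $J$ be an interval of indices on which $s_k$ is below a sufficiently small constant. For indices in $J$, the following hold.*

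*(i) $E_l\le Ce^{-c(t_l-t_k)}E_k$ for $k\le l$.*

*(ii) $E_k\le CF_k$, provided $t_k\ge1$ and $J$ contains all indices in the definition of $F_k$.*

*(iii) For $\kappa=\kappa_0$, we have $\Phi_k\asymp E_k$ and $\Phi_{k+1}\ge\big(1-C\eta(1+f(x_k)/\nu_k)\big)\Phi_k$.*

*(iv) Suppose $\varepsilon_k$ is also sufficiently small on $J$. For $\kappa=\gamma/2$, we have $\Phi_k\asymp E_k$ and*

$$
\Phi_{k+1}\le\big(1-\gamma\eta+C\eta\varepsilon_k+C(\Psi_k-\Psi_{k+1})\big)\Phi_k,\tag{9}
$$

$$
\Phi_{k+1}\ge\big(1-\gamma\eta-C\eta\varepsilon_k-C\eta f(x_k)/\nu_k\big)\Phi_k.\tag{10}
$$

*(v) In the setting of (iv), suppose $a>\gamma$. There is a constant $\bar r>0$ such that $r_k=\Phi_k/\nu_k$ satisfies $r_{k+1}\ge\min\{\bar r,r_k\}$.*

*Proof.* By the definition of $s_k$ and (5), both $|\Delta_k|$ and $|\Delta_{k+1}|$ are at most $Cs_k\sqrt{E_k}$. So the error in Lemma 4 is $O(\eta(\eta+s_k)E_k)$, and (4) gives

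$$
|S_k|\le C\eta E_kf(x_k)/\nu_k.
$$

Since $\sigma_k/w_k=1/w_k-\sqrt\alpha/w_{k+1}$, inequality (7) also gives

$$
-S_k\le CE_k\sum_i\frac{\sigma_{k,i}\eta^2}{w_{k,i}}\le CE_k(\Psi_k-\Psi_{k+1}+C\eta s_k^2).
$$

For $\kappa=\kappa_0$, these bounds, (8) and $D_k\le CE_k$ yield (iii), together with

$$
\Phi_{k+1}\le\big(1-c\eta+C(\Psi_k-\Psi_{k+1})\big)\Phi_k.
$$

Using $1+z\le e^z$ and telescoping proves (i).

For $\kappa=\gamma/2$, use $x\cdot g=2f+O(|x|^3)$ and $|m|\le C\|v\|_\infty^{1/4}\sqrt E$. They give $D_k=(\gamma+O(\varepsilon_k))E_k$ and $\Phi_k=(1+O(\varepsilon_k))E_k$. This proves (iv).

For (v), suppose $r_{k+1}\le\bar r$. From $|x_k|\le|x_{k+1}|+|\Delta_{k+1}|$ and the smallness of $s_{k+1}$, we get

$$
f(x_k)\le CE_{k+1}.\tag{11}
$$

So $f(x_k)\le C\bar r\nu_{k+1}$. Since $\nu_{k+1}\le\alpha\nu_k+C\eta f(x_k)$, it follows that $\nu_{k+1}\le(1-a\eta+C\bar r\eta)\nu_k$. Then (10) gives

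$$
r_{k+1}\ge\frac{1-\gamma\eta-C\eta(\varepsilon_k+\bar r)}{1-a\eta+C\bar r\eta}\,r_k\ge r_k,
$$

provided $\bar r$ and $\varepsilon_k$ are small compared with $a-\gamma$.

For (ii), put $\chi_j=(t_j-t_k+\frac12)_+^2$ and $I=\sum_{j<k}\chi_{j+1}\eta_jK_j$. Multiplying (6) by $\chi_{j+1}$ and summing by parts gives

$$
2I\le\sum_{j<k}\chi_{j+1}\eta_j\,x_j\cdot(g_j-m_j)-\chi_kP_k+\sum_{j<k}(\chi_{j+1}-\chi_j)P_j.
$$

For the contributing indices, $|x_j\cdot g_j|\le CF_k$ and $|x_j\cdot m_j|+|P_j|\le C\sqrt{F_kK_j}$. Also $0\le\chi_{j+1}-\chi_j\le2\eta_j\sqrt{\chi_{j+1}}$. Cauchy–Schwarz therefore gives

$$
I\le C\big(F_k+\sqrt{F_kI}+\sqrt{F_kE_k}\big).
$$

By (i), $E_k\le C(F_k+K_j)$ for those indices, so $E_k\le C(F_k+I)$. The last two bounds imply $E_k\le CF_k$. ∎

## Appendix C. Estimates beyond the edge of stability

We use two facts, valid for arbitrary $\alpha_k,\beta_k\in(0,1)$.

First, one step of (1) is injective and multiplies Lebesgue measure by exactly $(\alpha_k\beta_k)^d$. Indeed, it is an affine change of $(m,v)$ at fixed $x$, followed by a translation of $x$ at fixed $(m,v)$.

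Second, let $h_k=\eta_k(1-\beta_k)$. From $(1-\beta_k)g_k=m_{k+1}-\beta_km_k$ we get

$$
\mu h_k|x_k|\le\|w_{k+1}\|_\infty|\Delta_{k+1}|+\|w_k\|_\infty|\Delta_k|.
$$

Consequently, for $\zeta\in(0,1)$,

$$
\|w_k\|_\infty+\|w_{k+1}\|_\infty\le\tfrac12\mu\zeta h_k\quad\Longrightarrow\quad|x_k|\le\zeta\max\{|x_{k-1}|,|x_{k+1}|\}.\tag{12}
$$

**Lemma 7.** *In the setting of Theorem 1, fix $C_0$. Outside a subset of $\mathcal K$ of measure at most $e^{-c/\eta}$, the following holds. Whenever $\|v_k\|_\infty\le C_0\eta^4$ and $t_k\le c/\eta$, some $j$ with $t_k\le t_j\le t_k+C$ has $f(x_j)\ge c\eta^4$.*

*Proof.* Suppose $t_l\ge1$ and $\|v_l\|_\infty\le\delta\eta^4$. Since $v_{j+1}\ge\alpha v_j$, we have $\|v_j\|_\infty\le e^{2a}\delta\eta^4$ throughout the preceding unit of time. For a small constant $\delta$, (12) holds there with $\zeta=1/2$.

Let $n=\lfloor1/(3\eta)\rfloor$. Iterating (12) $n$ times gives $|x_{l-n}|\le C2^{-n}$. The state at step $l-n$ therefore lies in a set of measure at most $C2^{-nd}$. The corresponding initial states have measure at most

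$$
C2^{-nd}(\alpha\beta)^{-dl}\le C2^{-nd}e^{Ct_l}.
$$

Sum this over all $l$ with $1\le t_l\le2c/\eta$, where $c$ is small. Outside a set of measure $e^{-c/\eta}$, we obtain $\|v_l\|_\infty>\delta\eta^4$ for all such $l$.

On the other hand,

$$
\|v_l\|_\infty\le e^{-a(t_l-t_k)}\|v_k\|_\infty+2L\max_{k\le j<l}f(x_j).
$$

Taking $t_l-t_k$ to be a large constant finishes the proof. ∎

**Lemma 8.** *Suppose $h_k$ is nonincreasing, $\inf_k\alpha_k\beta_k>0$, and $\sum_k(1-\alpha_k)=\infty$. Suppose also that for some $\vartheta\in(0,1)$ and all large $k$,*

$$
h_{k+1}^2\ge\big(1-(1-\vartheta)(1-\alpha_k)\big)h_k^2.
$$

*Then $\limsup f(x_k)/h_k^2>0$ for almost every initial state.*

*Proof.* Suppose $f(x_k)=o(h_k^2)$. Then $y_k=\|v_k\|_\infty/h_k^2$ satisfies

$$
y_{k+1}\le\big(1-\vartheta(1-\alpha_k)\big)y_k+o(1-\alpha_k),
$$

so $y_k\to0$. Fix $0<\zeta<\inf_k\alpha_k\beta_k$. By (12), $X_k=\sup_{j\ge k}|x_j|$ eventually satisfies $X_k\le\zeta X_{k-1}$.

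Hence, for some integer $n$, we have $|x_k|\le n\zeta^k$ and $|m_k|,|v_k|\le n$ for all $k$. For fixed $n$, the initial states with this property have measure at most $C_n\zeta^{dk}\prod_{j<k}(\alpha_j\beta_j)^{-d}$ for every $k$. This bound tends to zero. Taking the union over $n$ proves the lemma. ∎

## Appendix D. Proof of Theorems 1 and 3

**The first descent.** We treat constant $\eta$ and the harmonic schedule with $ap<4$ together. On $J=\{0,\dots,\tau\}$ we have $s_k\le N^{-1/2}$, so Lemma 6 applies. Part (i) gives $E_k+\|v_k\|_\infty\le Ce^{-ct_k}$. For constant $\eta$, this forces $t_\tau\le C\log(1/\eta)$.

In both cases $\sum_{k\le\tau}\eta_k^2\le C$. Thus, for $k\le\tau+1$,

$$
\prod_{j<k}\alpha_j\asymp e^{-at_k},\qquad\nu_k\ge ce^{-at_k},\qquad s_k\le C\eta_ke^{at_k/4}.
$$

For constant $\eta$, it follows that $t_\tau\to\infty$ as $\eta\to0$. For the harmonic schedule, $\eta_k\asymp\eta_0e^{-t_k/p}$, so

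$$
s_k\le C\eta_0e^{-(1/p-a/4)t_k}.
$$

In that case $\tau=\infty$ for large $k_0$, and $\sum_k\eta_ks_k\le C$.

Lemma 6(i) and (ii) give $f(x_l)\le CE_k\le CF_k$ for $k\le l\le\tau$ with $t_k\ge1$. This is the absence of spikes claimed in both theorems.

Next, $\varepsilon_k\le Ce^{-ct_k}+\eta_k+s_k$. So Lemma 6(iv) applies after a fixed time $T_0$, when $N$ is large. Up to $T_0$, Lemma 6(iii) gives $E_k\ge c$. Telescoping (9) gives

$$
E_k\le C\exp\Big(-\gamma t_k+C\sum_{j<k}\eta_js_j\Big),\qquad k\le\tau,\tag{13}
$$

with constants independent of $N$. For the harmonic schedule, this is $E_k=O(k^{-p\gamma})$.

**The case $a<4b/5$.** Here $\gamma>a$. For large $N$, (13) gives $E_k\le Ce^{-\gamma't_k}$ with $\gamma'>a$. The nondecreasing sequence $v_k/\prod_{j<k}\alpha_j$ then has increments at most $C\eta_ke^{-(\gamma'-a)t_k}$. Hence $v_{k,i}\asymp e^{-at_k}$ for every $i$ and all $k\le\tau$.

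For constant $\eta$, we get $s_k\asymp\eta e^{at_k/4}$, so $\sum_{k<\tau}\eta s_k\le Cs_\tau\le C$. Thus in both cases (13) gives $E_k\le Ce^{-\gamma t_k}$.

Consequently $f(x_k)/\nu_k\le Ce^{-(\gamma-a)t_k}$, and all error terms in (10) have bounded sum. Multiplying the inequalities (10) gives $E_k\ge ce^{-\gamma t_k}$. By Lemma 6(ii) and $f\le E$, we conclude that $F_k\asymp e^{-\gamma t_k}$. This completes Theorem 3(iii) for $ap<4$.

For constant $\eta$, the definition of $\tau$ and $\nu_{\tau+1}\ge\alpha\nu_\tau$ give $e^{-at_\tau}\asymp\nu_\tau\asymp\eta^4$. This yields the formulas for $t_\tau$ and $F_\tau$. Every coordinate of $v_\tau$ is $O(\eta^4)$, so Lemma 7 supplies the spike. This proves Theorem 1(ii).

**The case $a>4b/5$, with constant $\eta$.** Enlarge $N$ and $T_0$ so that Lemma 6(v) applies after $T_0$. It gives $E_k\ge c\nu_k\ge c\eta^4$ for $k\le\tau$. Lemma 6(ii) then gives $F_k\ge c\eta^4$.

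Now let $d=1$, and consider a time interval starting at $T$. If $v_k<N^2\eta^4$ for some $t_k\in[T,T+2]$, Lemma 7 gives the claim.

Otherwise these indices lie in a maximal interval $J$ on which $v_k\ge N^2\eta^4$. The case $0\in J$ was just treated. If $J$ starts at $j>0$, then $v_j>v_{j-1}$, so $g_{j-1}^2\ge v_j$. Inequality (11), which uses only the smallness of $s_j$, gives $E_j\ge cv_j$.

Since $j>\tau$, the global bound below makes $\varepsilon_k$ small on $J$. Lemma 6(v) therefore gives $E_k\ge c\eta^4$ on $J$. Applying Lemma 6(ii) at a time in $[T+1,T+2]$ completes Theorem 1(iii).

**The global bounds.** Suppose $\Theta\le\min\{1,\lambda/4,a/8\}$ and $\eta_0$ is small. Proposition 5 applies to

$$
B_k=8Re^{-\lambda t_k}+\Lambda\eta_k^3.
$$

This completes Theorem 1(i). Condition (3) gives $\log(\eta_0/\eta_k)\le\Theta t_k$, so $e^{-\lambda t_k}\le(\eta_k/\eta_0)^4$. This proves the upper bound in Theorem 3(ii).

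The three remaining lower bounds follow from Lemma 8.

- For fixed $(\alpha,\beta)$, we have $h_k=(1-\beta)\eta_k$ and $h_{k+1}/h_k\to1$.
- For fixed $(a,b)$ and slow decay, $h_k=b\eta_k^2$ and $1-h_{k+1}^2/h_k^2\le4\Theta\eta_k\le(1-\alpha_k)/2$. Condition (3) also ensures $\sum_k\eta_k=\infty$.
- For harmonic decay, $(1-h_{k+1}^2/h_k^2)/(1-\alpha_k)\to4/(ap)$, which is less than $1$ when $ap>4$. ∎

## Appendix E. Proof of Theorem 2

Write $w=\sqrt v$, $g=f'(x)$ and $P=xm/b$. Along (2),

$$
\dot E=-\Big(2\gamma+\frac{ag^2}{2v}\Big)K,\qquad\dot P=x(g-m)-2K.\tag{14}
$$

Since $\dot E\le aE/2$ and $v\ge v(0)e^{-at}$, solutions are global. Also $E$ stays positive.

**Convergence for $a<4b$.** Here $E$ decreases and $\int_0^\infty K<\infty$. Thus $v$ and $P$ are bounded, and $x(g-m)\ge f-CK$. The second identity in (14) gives $\int_0^\infty f<\infty$. So $E$ is monotone and integrable, and $E\to0$.

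**An a priori bound.** Let $a,b$ be arbitrary, and suppose $x(t)\to0$. Then $v\to0$ and $|P|\le C\sqrt{fK}$.

On $[t-1,t]$, let $\chi(s)=(s-t+1)^2(t-s)^2$, so that $|\dot\chi|\le C\sqrt\chi$. Integrating the identity for $\dot P$ against $\chi$ gives

$$
\int\chi K\le C\int f+C\Big(\int f\Big)^{1/2}\Big(\int\chi K\Big)^{1/2}.
$$

Hence $\int\chi K\le C\int f$. Using $\dot E\le aE/2$ and $f\le g^2/(2\mu)$, we obtain

$$
E(t)\le C\int_{t-1}^t\chi E\le C\int_{t-1}^tf\le Cv(t).
$$

Put $A=f''(0)$ and $r=AE/v$. We have shown that $r$ is bounded and $|x|=O(w)$.

**Averaging.** Let $y=\operatorname{sign}(x)\sqrt f$ and $z=m/\sqrt{2bw}$, so that $E=y^2+z^2$. Then

$$
\dot y=-\Omega z,\qquad\dot z=\Omega y-\Big(b+\frac{\dot w}{2w}\Big)z,\qquad\Omega=\frac g{2y}\sqrt{\frac{2b}w}.
$$

The quotient $g/y$ extends continuously to $x=0$, and $\Omega=\omega(1+O(|x|))$ with $\omega=\sqrt{bA/w}$.

Write $(y,z)=\sqrt E(\cos\phi,\sin\phi)$. Since $g^2/v=2r\cos^2\phi+O(w)$, we have

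$$
\begin{aligned}
\dot\phi&=\omega+O(1),\\
\tfrac{d}{dt}\log E&=-(2\gamma+ar\cos^2\phi)\sin^2\phi+O(w),\\
\tfrac{d}{dt}\log v&=a(2r\cos^2\phi-1)+O(w).
\end{aligned}
$$

In particular, $\dot r$ and $\dot\omega/\omega$ are bounded. So for any smooth $Q(r,\phi)$ periodic in $\phi$,

$$
\tfrac d{dt}(Q/\omega)=\partial_\phi Q+O(\sqrt w).
$$

Take for $Q$ the antiderivatives in $\phi$ of the mean-zero parts of the last two right sides, and subtract $Q/\omega$. This produces $\ell_E=\log E+O(\sqrt w)$ and $\ell_v=\log v+O(\sqrt w)$ with

$$
\dot\ell_E=-\gamma-\frac{ar}8+O(\sqrt w),\qquad\dot\ell_v=a(r-1)+O(\sqrt w).\tag{15}
$$

The constants are uniform in any region where $r$ is bounded and $v$ is small.

**Conclusion.** By (15),

$$
\tfrac d{dt}(\ell_E+\ell_v/8)=a/8-b+o(1).
$$

For $a>8b$, this contradicts $E,v\to0$. So no solution converges in that case.

Now let $a<8b$. The quantity $\tilde r=Ae^{\ell_E-\ell_v}=r(1+O(\sqrt w))$ satisfies the perturbed logistic equation

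$$
\tfrac d{dt}\log\tilde r=\frac{5a}4-b-\frac{9a}8\tilde r+O(\sqrt w).\tag{16}
$$

Therefore $r\to r_*=\max\{0,(10a-8b)/(9a)\}$, and $r_*<1$. By (15), $w$ decays exponentially.

If $a\ne4b/5$, the equilibrium $r_*$ is linearly stable, so $r-r_*$ also decays exponentially. Integrating (15) shows that $Ee^{\rho t}$ has a positive finite limit, where

$$
\rho=\gamma+\frac{ar_*}8=\max\Big\{b-\frac a4,\ \frac{8b-a}9\Big\}.
$$

Since $f=E\cos^2\phi$, this proves (ii).

Finally, let $4b\le a<8b$. Choose a closed interval $U\subset(0,1)$ containing $r_*$ in its interior, and start with $r$ near $r_*$ and $v$ very small. While $v$ stays small, (16) prevents $\tilde r$ from leaving $U$. While $\tilde r\in U$ and $v$ is small, (15) gives $\dot\ell_v\le-c$. Both conditions therefore persist, and $v,E\to0$. These initial states form a nonempty open set, which completes (i). ∎
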